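# From Adaptive Transfer to a Hidden Constraint: A Sharp Stability Threshold for Multi-Task Evolution Strategies with Small Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-task evolution strategies (MTES) transfer information between two tasks whenever their search distributions have just moved closer. The convergence theory behind MTES assumes exact gradients and a final time for transfer, whereas the algorithm samples a finite population and has no such cutoff. This paper determines where MTES can settle when its step size is a small constant. Transfer brings tasks closer and thereby triggers more transfer. We measure this feedback by a number $R$ that depends only on the positions of the tasks and their initial distances. For continuous coercive objectives under mild regularity conditions, and every population size of at least two, the expected fraction of generations spent in a compact set on which $R>1$ vanishes with the step size. Conversely, isolated local minimizers of the smoothed objectives with $R<1$ are locally stable over long horizons when the population is large. For two tasks we also find the global long-run behavior, in the limit of small steps followed by large populations. MTES then solves a constrained problem, in which the two solutions may be at most half as far apart as the initial points. This last result is proved for the original algorithm on sphere functions, and for its variant without variance normalization on convex, Lipschitz, coercive objectives.**

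***Index Terms*—Evolutionary Multitasking, Evolution Strategies, Negative Transfer, Stability, Stochastic Averaging**

## I. Introduction

Optimization problems often come in related groups, and progress on one member can guide the search on another. Evolutionary multitasking exploits this by solving the problems together while they exchange information [1]. Since the relatedness of the tasks is rarely known, the amount of exchange is usually adapted during the run, as in MFEA-II [2].

A gradient-based approach to the subject is introduced in [3]. There, multi-task gradient descent (MTGD) averages the iterates of the tasks, and MTES is obtained by replacing the gradients with the estimates of the OpenAI evolution strategies (ES) [4]. The analysis is carried over to multi-task learning in [5], and a multifactorial algorithm is modeled on diffusion gradient descent in [6]. For a different scheme, based on mixtures of search distributions, [7] argues that the weights of the source tasks eventually decay. General principles for similarity-based transfer are formulated in [8].

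The convergence results of [3], [5] use exact gradients and stop all transfer after a time $T_0$. The MTES proposed in [3] satisfies neither condition. Its transfer coefficient is roughly proportional to the latest decrease in the distance between two tasks. One might expect such a rule to switch itself off, because tasks that have reached their optima no longer approach each other. To our knowledge, this has not been examined, and neither has the more basic question: *what does MTES converge to?*

The answer comes from a feedback loop. The rule cannot tell whether two tasks approached through their own search or through the previous transfer. For two tasks that started at distance $D^0$ and are now at distance $D$, a small decrease $\Delta$ causes a further decrease of about $(2D/D^0)\Delta$. Disturbances therefore die out when $D<D^0/2$ and multiply when $D>D^0/2$, and a finite population keeps supplying disturbances.

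We make three contributions, all for a small constant step size.

1) For any number $T$ of tasks we define a reproduction number $R$. Under Assumption 1, which does not require convexity, MTES spends a vanishing expected fraction of its generations in any compact set on which $R>1$. This holds for every population size $n\ge2$.
2) The threshold is sharp. Isolated local minimizers of the smoothed objectives with $R<1$ are locally stable over long horizons for large $n$. If the tasks start at mutual distance $D^0$ and these minimizers are at mutual distance $b$, the threshold is $b=D^0/T$.
3) For two tasks and any distinct initial points, MTES concentrates on the solution of a problem with the constraint $\|\theta_1-\theta_2\|\le D^0/2$, as the step size tends to zero and then $n$ tends to infinity. We prove this for sphere functions with standardized fitness, and for convex, Lipschitz, coercive functions with centered fitness.

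Several tools are borrowed. The feedback is a one-sided form of heavy-ball momentum [9], and we use the usual energy function of that method. The number $R$ is a cone-constrained eigenvalue of the kind studied in [10], and Lemma 4 uses the monotonicity of generalized power iterations [11]. For two tasks, that lemma is essentially the non-ergodicity of an explosive threshold autoregression [12]. Lemma 3 adapts the comparison function of Touri and Nedić [13]. The averaging through occupation measures follows [14], and our balance equation is analogous to the one for reflected processes in [15]. The resulting behavior resembles self-organized criticality [16].

Section II recalls MTES. Section III proves the threshold, Section IV treats the global behavior of two tasks, and Section V concludes.

## II. Preliminary

### A. Multi-Task Evolution Strategies

There are $T\ge2$ objectives $F_i:\mathbb R^d\to\mathbb R$. In generation $t$, task $i$ has a mean vector $\theta_i^t$. It draws $n\ge2$ samples $\epsilon_{ik}\sim\mathcal N(0,I_d)$, independently of everything else, and evaluates $F_{ik}=F_i(\theta_i^t+\sigma\epsilon_{ik})$ with a fixed $\sigma>0$. Let $\bar F_i$ be the mean of these values and $\hat s_i^2=\frac1n\sum_k(F_{ik}-\bar F_i)^2$. The search direction is

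$$g_i^t=\frac1{n\sigma}\sum_{k=1}^nN_{ik}\epsilon_{ik}.$$

The algorithm of [3] uses the *standardized* fitness $N_{ik}=(F_{ik}-\bar F_i)/\hat s_i$. We also treat the *centered* fitness $N_{ik}=F_{ik}-\bar F_i$.

Write $D_{ij}^t=\|\theta_i^t-\theta_j^t\|$ and $[x]_+=\max\{x,0\}$. With transfer allowed between all pairs, Algorithms 2 and 3 of [3] read

$$\theta_i^{t+1}=\sum_{j=1}^Tm_{ij}^t\theta_j^t-\alpha g_i^t, \tag{1}$$

$$\Delta_{ij}^t=[D_{ij}^{t-1}-D_{ij}^t]_+,\qquad m_{ij}^t=\frac{\Delta_{ij}^t}{c_i+\sum_k\Delta_{ik}^t}\quad(j\ne i), \tag{2}$$

with $m_{ii}^t=1-\sum_{j\ne i}m_{ij}^t$. Here $\theta_i^{-1}=\theta_i^0$, and $c_i=\frac1{T-1}\sum_{j\ne i}D_{ij}^0$ is assumed positive.

### B. The Search Direction

**Assumption 1.** *Each $F_i$ is continuous, grows at most polynomially, and is coercive, i.e., $F_i(\theta)\to\infty$ as $\|\theta\|\to\infty$. In the standardized case its level sets have Lebesgue measure zero. In the centered case it is $L$-Lipschitz.*

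The standardized case includes the sphere, Rastrigin, Griewank and Rosenbrock functions.

Let $f_i(\theta)=\mathbb EF_i(\theta+\sigma\epsilon)$ be the smoothed objective, which is infinitely differentiable. In the standardized case let $s_i(\theta)$ be the standard deviation of $F_i(\theta+\sigma\epsilon)$, which is continuous and positive. In the centered case put $s_i\equiv1$. We write $G(\Theta)=(g_1(\theta_1),\dots,g_T(\theta_T))$ for the random direction at $\Theta=(\theta_1,\dots,\theta_T)$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*a) Each moment of $\|G(\Theta)\|$ is bounded uniformly in $\Theta$ and $n$. The law of $G(\Theta)$ is weakly continuous in $\Theta$.*

*b) For fixed $\Theta$ and $n$, all balls of some sufficiently large radius have positive probability under this law.*

*c) As $n\to\infty$, $\mathbb E\|g_i(\theta)-\nabla f_i(\theta)/s_i(\theta)\|^2\to0$ uniformly on compact sets. The convergence is uniform on $\mathbb R^d$ in the centered case, and in the standardized case with $F_i(\theta)=\|\theta-\theta_i^*\|^2$.*

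*Proof.* a) Put $S=\frac1n\sum_k\|\epsilon_{ik}\|^2$. Cauchy–Schwarz gives $\|g_i\|\le\sqrt S/\sigma$ in the standardized case and $\|g_i\|\le LS$ in the centered case. Null level sets give $\hat s_i>0$ almost surely. Hence in both cases $g_i$ is almost surely continuous at any given $\theta$.

b) Consider the sample $\epsilon_{i1}=x$, $\epsilon_{ik}=0$ for $k>1$. In the standardized case, coercivity gives $g_i=\sqrt{n-1}\,x/(n\sigma)$ for all large $x$. In the centered case,

$$g_i=\frac{n-1}{n^2\sigma}\big(F_i(\theta+\sigma x)-F_i(\theta)\big)x,$$

which takes every value by the intermediate value theorem along rays. Since $g_i$ is continuous in the sample at these points, its support contains the complement of a ball. The claim follows from the independence of the tasks' samples.

c) Put $Y=F_i(\theta+\sigma\epsilon)-F_i(\theta)$, so that $\mathbb E[Y\epsilon]=\sigma\nabla f_i(\theta)$. With bars denoting sample means,

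$$g_i=\frac{\overline{Y\epsilon}-\bar Y\bar\epsilon}{\sigma\hat s_i},\qquad \hat s_i^2=\overline{Y^2}-\bar Y^2,$$

where $\hat s_i$ is replaced by $1$ in the centered case. On any set where the moments of $Y/s_i(\theta)$ are bounded, Chebyshev's inequality gives uniform convergence in probability, and a) upgrades it to mean square. Compact sets have this property. So does $\mathbb R^d$ in the centered case, since $|Y|\le L\sigma\|\epsilon\|$. For the sphere it follows from

$$Y=2\sigma\langle\theta-\theta_i^*,\epsilon\rangle+\sigma^2\|\epsilon\|^2,\qquad s_i^2=4\sigma^2\|\theta-\theta_i^*\|^2+2d\sigma^4. \tag{3}$$

□

## III. Stability of the Multi-Task Iteration

This section introduces the reproduction number and then examines the two sides of the threshold.

### A. Notations

Throughout this section the $c_i>0$ are fixed and the pair $(\Theta^{-1},\Theta^0)$ is arbitrary. By the Markov property, the results then apply from any generation of a run onward. The letter $C$ denotes constants that do not depend on $\alpha$, $t$ or this pair.

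On $\mathbb R^{dT}$ we use the inner product $\langle u,v\rangle_c=\sum_ic_i\langle u_i,v_i\rangle$ and its norm $|\cdot|$. The norm $\|\cdot\|$ is Euclidean. With the symbols of TABLE I, iteration (1) becomes

$$v^{t+1}=w^t-\alpha G^t. \tag{4}$$

TABLE I: Notation for the analysis

| Notation | Meaning |
|---|---|
| $z_{ij}=\theta_j-\theta_i$ | Vector between two tasks, of length $D_{ij}$ |
| $\operatorname{diam}\Theta$ | Largest of the distances $D_{ij}$ |
| $v^t=\Theta^t-\Theta^{t-1}$ | Latest displacement |
| $w_i^t=\sum_jm_{ij}^tz_{ij}^t$ | Displacement of task $i$ due to transfer |
| $\mu_t(\mathcal A)=\frac1t\sum_{s=0}^{t-1}\Pr(\Theta^s\in\mathcal A)$ | Expected fraction of generations spent in $\mathcal A$ |

### B. The Reproduction Number

Under a displacement $v$, tasks $i$ and $j$ approach at the speed $a_{ij}(v)=\langle z_{ij},v_i-v_j\rangle/D_{ij}$, which we set to zero if $D_{ij}=0$. Define

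$$P_\Theta(v)_i=\frac1{c_i}\sum_j[a_{ij}(v)]_+z_{ij},\qquad q_\Theta(v)=\Big(\sum_{i<j}D_{ij}[a_{ij}(v)]_+^2\Big)^{1/2}.$$

Borrowing a term from epidemiology, we call

$$R(\Theta)=\max_{|v|=1}q_\Theta(v)^2$$

the *reproduction number* of $\Theta$. It does not involve the objectives.

**Lemma 2.** *The functions $P$, $q$ and $R$ are continuous, and*

$$\langle P_\Theta(v),v\rangle_c=q_\Theta(v)^2,\qquad\langle P_\Theta(v),u\rangle_c\le q_\Theta(v)q_\Theta(u). \tag{5}$$

*In particular $|P_\Theta(v)|\le R(\Theta)|v|$. Moreover,*

$$|w^t-P_{\Theta^t}(v^t)|\le C(1+\operatorname{diam}\Theta^t)|v^t|^2. \tag{6}$$

*If $\bar D$ is the mean of $D_{ij}$ over the pairs $i<j$, then*

$$\frac{T\bar D}{\max_ic_i}\le R(\Theta)\le\frac{T\operatorname{diam}\Theta}{\min_ic_i}. \tag{7}$$

*Proof.* The terms belonging to a pair vanish as $D_{ij}\to0$, which gives continuity. Since $a_{ij}=a_{ji}$,

$$\langle P_\Theta(v),u\rangle_c=\sum_{i<j}D_{ij}[a_{ij}(v)]_+a_{ij}(u),$$

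and Cauchy–Schwarz yields (5).

Next, $z_{ij}^{t-1}=z_{ij}^t+v_i^t-v_j^t$. For $D_{ij}^t>0$ it follows that

$$0\le D_{ij}^{t-1}-D_{ij}^t-a_{ij}(v^t)\le\frac{\|v_i^t-v_j^t\|^2}{2D_{ij}^t}.$$

Thus $D_{ij}^t\,\big|\Delta_{ij}^t-[a_{ij}(v^t)]_+\big|\le C|v^t|^2$. Also $\Delta_{ij}^t\le C|v^t|$, so (2) gives $|m_{ij}^t-\Delta_{ij}^t/c_i|\le C|v^t|^2$ for $j\neq i$. These two estimates prove (6).

The upper bound in (7) follows from $\sum_{i<j}\|v_i-v_j\|^2\le T\sum_i\|v_i\|^2$. For the lower bound, take $v_i=\frac1T\sum_j\theta_j-\theta_i$. Then $a_{ij}(v)=D_{ij}$ and $\sum_i\|v_i\|^2=\frac1T\sum_{i<j}D_{ij}^2$. Chebyshev's sum inequality gives $\sum_{i<j}D_{ij}^3\ge\bar D\sum_{i<j}D_{ij}^2$, which completes the proof. □

### C. Instability Above the Threshold

The argument has two parts. First, over a whole run the tasks cannot travel much farther than their own search steps carry them. Second, where $R>1$ the displacement cannot remain of the size of a search step.

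**Lemma 3.** *For every $H>0$ there is a constant $C$ such that every trajectory satisfies*

$$\sum_{s<t}\min\{|v^s|,1\}\,\mathbf 1\{\operatorname{diam}\Theta^s\le H\}\le C\Big(1+\alpha\sum_{s<t}|G^s|\Big).$$

*Proof.* Transfer takes convex combinations, so the diameter grows by at most $C\alpha|G^s|$ in generation $s$. Consider the maximal intervals of $\{0,\dots,t-1\}$ on which the diameter is at most $H+1$, and keep those in which it is at most $H$ at some time. Each of them, except possibly the last, includes a rise of the diameter by at least $1$. Their number is therefore at most $1+C\alpha\sum_{s<t}|G^s|$. It suffices to prove, for one such interval $[s_0,s_1]$, that

$$\sum_{s_0<s\le s_1}|v^s|\le CW,\qquad W=1+\alpha\sum_{s_0\le s<s_1}|G^s|. \tag{8}$$

For $s_0<s\le s_1$ we have $\Delta_{ij}^s\le H+1$. Hence

$$m_{ii}^s\ge\eta,\qquad m_{ij}^s\ge\eta\,m_{ji}^s,\qquad\eta=\frac{\min_ic_i}{\max_ic_i+T(H+1)}.$$

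Let $\pi^{s_1}$ be the uniform distribution on the tasks, and define backward $\pi_j^s=\sum_i\pi_i^{s+1}m_{ij}^s$ for $s_0<s<s_1$. We claim that every set $A$ of $k\ge1$ tasks satisfies

$$\pi^s(A)\ge p_k:=(1+T/\eta)^{k-T}.$$

This is clear if $s=s_1$ or $k=T$. Otherwise put $y_i=\sum_{j\in A}m_{ij}^s$ and $\ell=\max_{i\in A}(1-y_i)$. Then $y_i\ge\max\{\eta,1-\ell\}$ on $A$. Some $i\in A$ and $j\notin A$ have $m_{ij}^s\ge\ell/T$, and so $y_j\ge\eta\ell/T$. By backward induction,

$$\pi^s(A)=\int_0^1\pi^{s+1}\{i:y_i\ge x\}\,dx\ge(1-\ell)p_k+\frac{\eta\ell}T(p_{k+1}-p_k)=p_k.$$

Now let $U^s=\frac12\sum_{i,j}\pi_i^s\pi_j^s(D_{ij}^s)^2$ be the variance of the points $\theta_i^s$ under $\pi^s$. Their variance under the weights $(m_{ij}^s)_j$ is at least $\eta\sum_jm_{ij}^s(D_{ij}^s)^2$. The law of total variance and the bound on the diameters give

$$U^{s+1}\le U^s-p_1\eta\sum_{i,j}m_{ij}^s(D_{ij}^s)^2+C\alpha|G^s|.$$

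Summing, $\sum_{s_0<s<s_1}\sum_{i,j}m_{ij}^s(D_{ij}^s)^2\le CW$.

Finally, $D_{ij}\le\delta+D_{ij}^2/\delta$ for any $\delta>0$, and $\sum_{i\ne j}m_{ij}^s\le C|v^s|$. A small constant $\delta$ turns (4) into

$$|v^{s+1}|\le\tfrac12|v^s|+C\sum_{i,j}m_{ij}^s(D_{ij}^s)^2+\alpha|G^s|.$$

Summing this and using $|v^{s_0+1}|\le C+\alpha|G^{s_0}|$ proves (8). □

**Lemma 4.** *Under Assumption 1, let $R(\Theta)>1$ and let $G^k$ be independent copies of $G(\Theta)$. Then the Markov chain*

$$y^{k+1}=P_\Theta(y^k)-G^k \tag{9}$$

*has no invariant probability measure.*

*Proof.* Drop the subscript $\Theta$, and put $r=\sqrt R$ and $\varrho(y)=q(y)/|y|$. If $q(y)>0$, then (5) gives $|P(y)||y|\ge q(y)^2$ and $|P(y)|^2\le q(y)q(P(y))$. Therefore

$$|P(y)|\ge\varrho(y)^2|y|,\qquad\varrho(P(y))\ge\frac{|P(y)|}{q(y)}\ge\varrho(y).$$

The function $q$ is sublinear and hence $r$-Lipschitz, so $|\varrho(u)-\varrho(u')|\le2r|u-u'|/|u|$.

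Fix $1<\gamma<r$. By Markov's inequality there is a $K$ for which the event $\sum_k\gamma^{-k}|G^k|\le K$ has probability at least $1/2$. Choose $B$ with $B(\gamma^2-\gamma)\ge K$ and $2rK/B\le(r-\gamma)/2$, and let

$$\mathcal O=\{y:\ |y|>B,\ \varrho(y)>(r+\gamma)/2\}.$$

If $y^0\in\mathcal O$ and the event occurs, then $|y^k|\ge B\gamma^k$ and $\varrho(y^k)\ge\gamma$ for all $k$. Indeed, by induction,

$$|y^{k+1}|\ge\gamma^k(\gamma^2B-K)\ge B\gamma^{k+1},\qquad\varrho(y^{k+1})\ge\varrho(y^0)-\frac{2r}B\sum_{j\le k}\gamma^{-j}|G^j|\ge\gamma.$$

The set $\mathcal O$ contains arbitrarily large balls. By Lemma 1b), it is reached in one step with positive probability from every state. Thus $|y^k|\to\infty$ with positive probability under every initial law. Under an invariant law, Fatou's lemma would bound this probability by $\Pr(|y^0|>B')$ for every $B'$, making it zero. □

**Theorem 1.** *Suppose Assumption 1 holds, and fix $n\ge2$ and $\sigma>0$. For every compact set $\mathcal K\subset\{\Theta:R(\Theta)>1\}$,*

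$$\lim_{\alpha\to0}\ \sup_{t\ge1/\alpha}\ \sup_{\Theta^{-1},\Theta^0}\mu_t(\mathcal K)=0.$$

*Proof.* Otherwise there is a sequence of runs with $\alpha\to0$, $\alpha t\ge1$ and $\mu_t(\mathcal K)\ge p>0$. Put $y^s=v^s/\alpha$. For the $l$-th run, let $\nu_l$ be the law of $(\Theta^s,y^s)$ with $s$ uniform on $\{0,\dots,t-1\}$. Lemmas 1a) and 3 give

$$\nu_l(\operatorname{diam}\Theta\le H,\ |y|>B)\le C/B\qquad(B\le1/\alpha), \tag{10}$$

where $C$ depends on $H$. Pass to a subsequence along which $\nu_l$ converges vaguely to a measure $\nu$. By (10), $\nu(\mathcal K\times\mathbb R^{dT})\ge p$. For the same reason, the integrals of any bounded continuous function that vanishes for $\Theta$ outside a compact set converge.

Let $\chi(\Theta)$ and $\psi(y)$ be Lipschitz with compact support. Telescoping gives

$$\frac1t\sum_{s<t}\mathbb E\big[\chi(\Theta^{s+1})\psi(y^{s+1})-\chi(\Theta^s)\psi(y^s)\big]\to0.$$

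Since $\Theta^{s+1}-\Theta^s=\alpha y^{s+1}$, replacing $\chi(\Theta^{s+1})$ by $\chi(\Theta^s)$ costs $O(\alpha)$. When $\chi(\Theta^s)\ne0$, (4) and (6) give

$$|y^{s+1}-P_{\Theta^s}(y^s)+G^s|\le C\alpha|y^s|^2.$$

By (10), replacing $y^{s+1}$ by $P_{\Theta^s}(y^s)-G^s$ then costs at most $C\alpha B^2+C/B$. The function $Q\psi(\Theta,y)=\mathbb E\psi(P_\Theta(y)-G(\Theta))$ is bounded and continuous by Lemmas 1a) and 2. Letting $l\to\infty$ and then $B\to\infty$, we obtain

$$\int\chi(\Theta)\big(Q\psi(\Theta,y)-\psi(y)\big)\,d\nu=0.$$

Let $\chi$ be arbitrary, and let $\psi$ range over a countable family that is dense among continuous functions vanishing at infinity. It follows that, for $\nu$-almost every $\Theta$, the conditional law of $y$ is invariant for (9). Since $\mathcal K$ has positive mass, this contradicts Lemma 4. □

### D. Stability Below the Threshold

We call $\theta_i^*$ an *isolated local minimizer* of $f_i$ if it is a local minimizer and an isolated zero of $\nabla f_i$.

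**Theorem 2.** *Suppose Assumption 1 holds, each $\theta_i^*$ is an isolated local minimizer of $f_i$, and $R(\Theta^*)<1$. For every neighborhood $\mathcal U$ of $\Theta^*$ there are positive constants $n_0,\alpha_0,\delta,C$ with the following property. If $n\ge n_0$, $\alpha\le\alpha_0$, $|\Theta^0-\Theta^*|\le\delta$ and $|v^0|^2\le\delta\alpha$, then for all $t$,*

$$\Pr(\Theta^s\notin\mathcal U\text{ for some }s\le t)\le C\alpha^2t.$$

*Proof.* Let

$$V(\Theta)=\sum_ic_i\frac{f_i(\theta_i)-f_i(\theta_i^*)}{s_i(\theta_i^*)}.$$

Its gradient $h$ with respect to $\langle\cdot,\cdot\rangle_c$ has the blocks $\nabla f_i(\theta_i)/s_i(\theta_i^*)$. Put $h^s=h(\Theta^s)$ and $\xi^s=G^s-h^s$, and let $\mathbb E_s$ denote expectation given the past. Fix $R(\Theta^*)<\rho<1$.

By Lemmas 1c) and 2 and the continuity of $s_i$, there is an $r>0$ such that the closed ball $\mathcal B$ of radius $3r$ about $\Theta^*$ has the following properties.

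- It lies in $\mathcal U$, and $V>0$ and $h\ne0$ on $\mathcal B\setminus\{\Theta^*\}$.
- If $\Theta^s\in\mathcal B$ and $|v^s|\le r$, then $|w^s|\le\rho|v^s|$.
- If $\Theta^s\in\mathcal B$, then $\mathbb E_s|\xi^s|^2\le2\kappa_n^2+\frac{1-\rho}2|h^s|^2$, where $\kappa_n\to0$.

Choose $E_*>0$ such that $V>4E_*$ on $\{r\le|\Theta-\Theta^*|\le3r\}$, and define

$$E^s=V(\Theta^s)+\frac{1+\rho}{4\alpha}|v^s|^2.$$

Call $s$ *good* if $|\Theta^s-\Theta^*|<r$ and $E^s\le4E_*$. For small $\alpha$ this implies $|v^s|\le r$. Suppose $s$ is good and $\alpha|G^s|\le r$. Then $\Theta^{s+1}\in\mathcal B$, so $s+1$ is good unless $E^{s+1}>4E_*$.

By (4), $v^{s+1}+\alpha h^s=w^s-\alpha\xi^s$. Taking squared norms,

$$|v^{s+1}|^2+2\alpha\langle h^s,v^{s+1}\rangle_c+\alpha^2|h^s|^2\le\rho|v^s|^2+\frac{\alpha^2}{1-\rho}|\xi^s|^2.$$

On $\mathcal B$ we also have $V(\Theta^{s+1})\le V(\Theta^s)+\langle h^s,v^{s+1}\rangle_c+C|v^{s+1}|^2$. For small $\alpha$ these inequalities combine to

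$$E^{s+1}\le E^s-\frac{1-\rho}{4\alpha}|v^s|^2-\frac\alpha4|h^s|^2+\frac{\alpha\kappa_n^2}{1-\rho}+X^s, \tag{11}$$

where $X^s=\frac\alpha{2(1-\rho)}\big(|\xi^s|^2-\mathbb E_s|\xi^s|^2\big)$.

If $E^s\ge E_*$, then one of the two summands of $E^s$ is at least $E_*/2$. In either case the two subtracted terms in (11) total at least $\alpha\lambda$, for a constant $\lambda>0$ and all small $\alpha$. Choose $n_0$ so that $\kappa_n^2\le(1-\rho)\lambda$ for $n\ge n_0$. Choose $\delta<r$ so that $E^0<E_*$.

Let $\tau$ be the first time that is not good. The martingale $\mathcal M^s=\sum_{k<\min\{s,\tau\}}X^k$ satisfies $\mathbb E(\mathcal M^t)^2\le C\alpha^2t$ by Lemma 1a). Outside an event of probability $C\alpha^2t$, we have $\alpha|G^s|\le r$ for all $s<t$. Suppose this holds and $\tau\le t$, and let $s_0$ be the last time before $\tau$ with $E^{s_0}<E_*$. Summing (11) gives

$$4E_*<E^\tau\le E_*+\alpha\lambda+\mathcal M^\tau-\mathcal M^{s_0}.$$

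For $\alpha\lambda\le E_*$ this forces $\max_{s\le t}|\mathcal M^s|\ge E_*$. Doob's inequality bounds the probability of this event by $C\alpha^2t$. □

**Remark 1.** *Both theorems apply on the horizon $t=\lceil\alpha^{-3/2}\rceil$, which is much longer than the time scale $1/\alpha$ of the search. If the tasks start at mutual distance $D^0$ and the minimizers are at mutual distance $b$, then (7) gives $R(\Theta^*)=Tb/D^0$. Adding tasks can therefore destroy stability even when the new tasks are as closely related as the old ones. By (7), replacing each $c_i$ with a constant larger than $T\operatorname{diam}\Theta^*$ restores $R(\Theta^*)<1$.*

**Remark 2.** *Theorem 1 fails for exact gradients, so MTES does not simply inherit the behavior of MTGD. Take the objectives $\frac12(\theta\mp1)^2$ on the line, with initial points $\pm0.1$ and $\alpha<1$. Under exact gradients the distance always increases and no transfer occurs. Both tasks converge, although $R(\Theta^*)=20$. Every finite population, in contrast, falls under Theorem 1.*

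## IV. The Hidden Constraint for Two Tasks

### A. The Limiting Problem

Theorem 1 does not say where the iterates go when the optima are excluded, and Theorem 2 is local. We now settle both points for $T=2$ in two cases. The run starts as in Section II-A, so $c_1=c_2=D^0$ and $R=2D/D^0$, where $D=\|\theta_1-\theta_2\|$.

(i) The fitness is centered, and $F_1,F_2$ are convex, Lipschitz and coercive. Put $V_i=f_i$.

(ii) The fitness is standardized, and $F_i(\theta)=\|\theta-\theta_i^*\|^2$. Put $V_i(\theta)=\sigma^{-1}\sqrt{\|\theta-\theta_i^*\|^2+d\sigma^2/2}$.

In both cases $V(\Theta)=V_1(\theta_1)+V_2(\theta_2)$ is smooth, Lipschitz, coercive and strictly convex. For (i), Jensen's inequality gives $f_i\ge F_i$. If $f_i$ were affine on a segment, then $F_i$ would be affine on all translates of that segment, contradicting coercivity. Lemma 1c) and (3) give

$$\kappa_n^2:=\sup_\Theta\mathbb E\|G(\Theta)-\nabla V(\Theta)\|^2\to0. \tag{12}$$

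Let $\Theta^\dagger$ be the unique solution of

$$\min\ V_1(\theta_1)+V_2(\theta_2)\quad\text{subject to}\quad\|\theta_1-\theta_2\|\le D^0/2. \tag{13}$$

### B. Convergence Analysis

**Theorem 3.** *In cases (i) and (ii), for any initial points $\theta_1^0\ne\theta_2^0$ and any open neighborhood $\mathcal U$ of $\Theta^\dagger$,*

$$\lim_{n\to\infty}\ \limsup_{\alpha\to0}\ \limsup_{t\to\infty}\ \mu_t(\mathbb R^{2d}\setminus\mathcal U)=0.$$

*Proof.* Suppose not. Then there is a sequence of runs, indexed by $l$, with $n\to\infty$, $\alpha\to0$ and $\alpha t\to\infty$, whose measures $\mu^{(l)}=\mu_t$ give mass at least $p>0$ to the complement of $\mathcal U$. Since $\alpha$ is chosen after $n$, Theorem 1 lets us also require

$$\mu^{(l)}(\|\Theta\|\le l,\ R\ge1+1/l)\le1/l. \tag{14}$$

All limits below are taken along this sequence, and constants may depend on the initial points. Write $\Delta^s=\Delta_{12}^s$, $m^s=\Delta^s/(D^0+\Delta^s)$ and $R^s=R(\Theta^s)$. Let

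$$Z(\Theta)=(\theta_1-\theta_2,\ \theta_2-\theta_1)=D\,\nabla D,$$

so that $w^s=-m^sZ(\Theta^s)$. We have $\|\nabla D\|^2=2$ where $D>0$, and we set $\nabla D=0$ elsewhere. Define an average $\mathbb A$ and a measure $\Lambda^{(l)}$, which records where transfer takes place, by

$$\mathbb A[X^s]=\frac1{\alpha t}\sum_{s<t}\mathbb EX^s,\qquad\int\phi\,d\Lambda^{(l)}=\mathbb A[m^s\phi(\Theta^s)].$$

In one generation, $\theta_1-\theta_2$ is multiplied by $1-2m^s\in[-1,1]$ and then shifted by $-\alpha(g_1^s-g_2^s)$. The triangle inequality, and projection onto the old direction, give respectively

$$D^{s+1}\le D^s+2\alpha\|G^s\|, \tag{15}$$

$$\Delta^{s+1}\le\frac{R^s\Delta^s}{1+\Delta^s/D^0}+\alpha\big[\langle\nabla D(\Theta^s),G^s\rangle\big]_+. \tag{16}$$

*Step 1: Limit measures.* The total decrease of $D^s$ is at most $D^0$ plus its total increase. Hence (15) and $\Delta^0=0$ give $\mathbb A[\Delta^s]\le C$, and the masses of $\Lambda^{(l)}$ are bounded.

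Convexity, coercivity and (12) give a constant $c>0$ such that $\langle\mathbb EG(\Theta),\Theta\rangle\ge c\|\Theta\|-C$ for large $n$. Furthermore,

$$\|\Theta-mZ\|^2=\|\Theta\|^2-2m(1-m)D^2,$$

$$2\alpha m|\langle\mathbb EG,Z\rangle|\le2m(1-m)D^2+C\alpha^2\frac m{1-m}.$$

Since $m^s/(1-m^s)=\Delta^s/D^0$, we obtain

$$\mathbb E_s\|\Theta^{s+1}\|^2\le\|\Theta^s\|^2-2c\alpha\|\Theta^s\|+C\alpha+C\alpha^2\Delta^s.$$

Summation yields $\int\|\Theta\|\,d\mu^{(l)}\le C$. Along a subsequence, $\mu^{(l)}$ therefore converges weakly to a probability measure $\mu$, and $\Lambda^{(l)}$ converges vaguely to a finite measure $\Lambda$. We have $\mu(\mathbb R^{2d}\setminus\mathcal U)\ge p$. By (14), $\mu$ is supported on $\{R\le1\}$.

*Step 2: Large transfers are negligible.* Fix $\delta\in(0,1]$, and put

$$\psi(D)=[D-(1+\delta)D^0/2]_+,\qquad J^s=[\psi(D^{s-1})-\psi(D^s)]_+.$$

By (15), $\psi(D^s)$ increases by at most $2\alpha\|G^s\|$ in one generation. It can increase only if $R^s\ge1+\delta/2$ or $2\alpha\|G^s\|>\delta D^0/4$. Comparing total decrease with total increase, we get

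$$\mathbb A[J^s]\le\mathbb A[J^{s+1}]\le\frac{D^0}{\alpha t}+C\mu^{(l)}(R\ge1+\delta/2)+\frac{C\alpha}\delta\to0.$$

If $R^s\ge1+\delta$, then $J^s=\Delta^s$. As $\delta$ is arbitrary, $\Lambda$ is also supported on $\{R\le1\}$.

Given $\eta>0$, choose $\delta$ so that $\beta=(1+\delta)/(1+\eta/D^0)<1$. We claim that

$$[\Delta^{s+1}-\eta]_+\le\beta[\Delta^s-\eta]_++4J^s+2J^{s+1}+\big[2\alpha\|G^s\|-(1-\beta)\eta\big]_+.$$

If $R^s<1+\delta$, the first term on the right of (16) is at most $\beta\max\{\Delta^s,\eta\}$. If $1+\delta\le R^s\le4$, that term is at most $4J^s$. If $R^s>4$, at least half of any decrease from $D^s$ takes place above the level $(1+\delta)D^0/2$, so $\Delta^{s+1}\le2J^{s+1}$. This proves the claim.

The last term of the claim has expectation $O(\alpha^2)$. Summing gives $\mathbb A\big[[\Delta^{s+1}-\eta]_+\big]\to0$ for every $\eta>0$. Since $D^0(m^s)^2\le[\Delta^s-\eta]_++\eta m^s$, it also follows that $\mathbb A[(m^s)^2]\to0$. Thus

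$$\mathcal E^s:=(m^s)^2+\alpha^2\|G^s\|^2+[\Delta^{s+1}-D^0/4]_+\quad\text{satisfies}\quad\mathbb A[\mathcal E^s]\to0.$$

We will use the two bounds

$$\begin{aligned}\|v^{s+1}\|^2&\le C\mathcal E^s&&\text{if }R^s\le4,\\ 1+\Delta^{s+1}&\le C\mathcal E^s&&\text{if }R^s>4\text{ and }R^{s+1}<3.\end{aligned} \tag{17}$$

*Step 3: The balance equation.* Let $\phi$ be smooth with compact support in $\{R<3\}$. By (17),

$$\big|\phi(\Theta^{s+1})-\phi(\Theta^s)-\langle\nabla\phi(\Theta^s),v^{s+1}\rangle\big|\le C\mathcal E^s.$$

Apply $\mathbb A$. The differences of $\phi$ telescope, so (4) and (12) give

$$\int\langle\nabla\phi,\nabla V\rangle\,d\mu+\int\langle\nabla\phi,Z\rangle\,d\Lambda=0. \tag{18}$$

Both measures are supported on $\{R\le1\}$. Subtracting a constant and multiplying by a cutoff therefore extends (18) to every smooth $\phi$ that is constant outside a compact set.

*Step 4: The interior.* Put $a=\langle\nabla D,\nabla V\rangle$. Let $\chi\ge0$ be Lipschitz with compact support in the open set $\{R<1,\ a<0\}$. By (17),

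$$\Delta^{s+1}|\chi(\Theta^{s+1})-\chi(\Theta^s)|\le C\mathcal E^s.$$

On the support of $\chi$, (12) gives $\mathbb E[\langle\nabla D,G\rangle]_+\le2\kappa_n$. Multiplying (16) by $\chi(\Theta^s)$ and using $\Delta^0=0$, we find

$$\mathbb A[\chi(\Theta^s)\Delta^s]\le\mathbb A[\chi(\Theta^{s+1})\Delta^{s+1}]\le\mathbb A[\chi(\Theta^s)R^s\Delta^s]+o(1).$$

Since $\Delta^s\ge D^0m^s$, this implies $\int\chi(1-R)\,d\Lambda=0$. Consequently,

$$a\ge0\quad\Lambda\text{-almost everywhere on }\{R<1\}. \tag{19}$$

*Step 5: The boundary.* Let $\Gamma=\{R=1\}$. Take smooth compactly supported functions $k$ on $\mathbb R^{2d}$ and $\omega$ on $\mathbb R$, with $\omega'(0)=1$. For small $\eta$, the function

$$\phi=\eta\,\omega\Big(\frac{D-D^0/2}\eta\Big)k$$

is smooth. As $\eta\to0$, its gradient converges boundedly and pointwise to $k\mathbf 1_\Gamma\nabla D$. On $\Gamma$ we have $\langle\nabla D,Z\rangle=D^0$. Since $k$ is arbitrary, (18) yields

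$$D^0\Lambda=-a\,\mu\quad\text{on }\Gamma. \tag{20}$$

In particular, $a\le0$ holds $\mu$-almost everywhere on $\Gamma$.

Finally take $\phi=\zeta(V)$, where $\zeta$ is smooth, nondecreasing and eventually constant. Because $\langle\nabla V,Z\rangle=Da$, equations (18)–(20) give

$$0\ge\int_{\{R<1\}}\zeta'(V)\|\nabla V\|^2\,d\mu+\int_\Gamma\zeta'(V)\Big\|\nabla V-\frac a2\nabla D\Big\|^2d\mu.$$

We can make $\zeta'$ positive on any bounded interval. Hence $\mu$-almost every point satisfies either $R<1$ and $\nabla V=0$, or $R=1$ and $\nabla V=\frac a2\nabla D$ with $a\le0$. These are the Karush–Kuhn–Tucker conditions of the convex problem (13). So $\mu$ is the point mass at $\Theta^\dagger$, contradicting $\mu(\mathbb R^{2d}\setminus\mathcal U)\ge p$. □

**Corollary 1.** *Let the MTES of [3] run on two sphere functions whose optima are at distance $b$. In the limit of Theorem 3, each mean vector concentrates on the segment between the optima, at distance*

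$$\tfrac12\,[\,b-D^0/2\,]_+$$

*from its own optimum.*

*Proof.* The errors $r_i=\|\theta_i-\theta_i^*\|$ of a feasible point of (13) satisfy $r_1+r_2\ge[b-D^0/2]_+$. Both $V_i$ are the same increasing, strictly convex function of $r_i$. The minimum is therefore attained when equality holds and $r_1=r_2$, which places both points on the segment. □

**Remark 3.** *If the optima are as far apart as the initial points, each task misses its optimum by a quarter of that distance, although the step size tends to zero and the population to infinity. The order of the limits matters, as Remark 2 suggests. Theorems 1 and 3 give no rate in $\alpha$, and the required step size may be very small when $n$ is large. The largest relative loss of MTES against ES in [3, Table III] occurs for a pair of tasks with non-intersecting optima. This is consistent with our results, but they do not establish its cause.*

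## V. Conclusion

This paper analyzed MTES with a finite population and with its adaptive transfer left on. For small constant steps and objectives satisfying Assumption 1, a single geometric quantity decides where the algorithm can remain. Compact sets with reproduction number above one are visited for a vanishing fraction of the time. Isolated minimizers of the smoothed objectives with reproduction number below one are locally stable over long horizons when the population is large. For two tasks in the two convex cases of Section IV, the transfer rule acts in the limit as a hard constraint whose radius is half the initial distance. The global behavior for three or more tasks, and for standardized fitness on general objectives, remains open.
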